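# SMOOTH MULTIPLIER METHODS WITHOUT STRICT COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Kuhn-Tucker conditions are shown to be equivalent to a system of equations built from two fixed infinitely differentiable functions, with one auxiliary unknown per constraint. The associated multiplier method has smooth subproblems and fixed parameters, yet needs no strict complementarity to converge linearly. For a large penalty parameter $\alpha$ and suitable initial values of the auxiliary unknowns, it converges locally with ratio $O(1/\alpha)$ under a condition weaker than second order sufficiency and with no constraint qualification. On every solvable convex quadratic program, one form of the method converges from every starting point, and does so Q-linearly unless that point lies on one of finitely many hyperplanes.

---

This paper concerns the nonlinear program

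$$\text{minimize } f(x)\quad\text{subject to } g(x)\le 0 \tag{1}$$

with $f:R^n\to R$ and $g:R^n\to R^m$ continuously differentiable. Write $\nabla g(x)$ for the $n\times m$ matrix of constraint gradients, and put $\ell(x,u)=\nabla f(x)+\nabla g(x)u$. A Kuhn-Tucker pair is a point $z=(x,u)$ such that

$$\ell(x,u)=0,\qquad u\ge0,\quad g(x)\le 0,\quad u\cdot g(x)=0. \tag{2}$$

Mangasarian [11, theorem 4] replaced (2) by $n+m$ globally differentiable equations. From them he derived a multiplier method with twice differentiable subproblems and root convergence factor $O(1/\alpha)$. His analysis assumes strict complementarity, linear independence of the active gradients, and second order sufficiency.

The classical multiplier method, whose Lagrangian is only once differentiable, has since been freed from the first two assumptions by Fernández and Solodov [4]; see also [5]. For equality constraints, Izmailov, Kurennoy and Solodov [6] weakened the third to noncriticality of the multiplier. Its proximal form converges linearly on convex quadratic programs [10,15].

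Twice differentiable Lagrangians [3,8,11,13,16] have not kept pace. The linear rate theorems known to us for such Lagrangians with fixed parameters either assume strict complementarity or treat linear programs, which have strictly complementary solutions. Newton methods for smooth reformulations can be made fast at degenerate solutions [7,12], but their iteration maps are not smooth there.

There is a reason for this. Consider minimizing $x^2/2$ subject to $x\le\varepsilon$. Suppose that an iteration map, and the rule that reads $x$ off its state, are continuously differentiable in the state and in $\varepsilon$, and that fixed points give solutions. For $\varepsilon=0$ the Jacobian at any fixed point must have the eigenvalue 1. Otherwise the implicit function theorem would make $\min(\varepsilon,0)$ differentiable. Algorithm 7 of [11], for example, gives $y^{i+1}=y^i+O(|y^i|^2)$ on this problem and is not linearly convergent.

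We shall confine this unavoidable eigenvalue to auxiliary unknowns on which the answer does not depend. At the price of $m$ such unknowns we obtain the following.

- A smooth system equivalent to (2). Under linear independence and strong second order sufficiency its Jacobian in $(x,u)$ is nonsingular, even at degenerate solutions (theorems 2 and 3).
- Local convergence with ratio $O(1/\alpha)$, for suitably initialized auxiliary unknowns, under the single condition (W) below. This is weaker than the hypotheses of [4,6,11] (theorem 6 and corollary 7).
- Global convergence with an eventual linear rate, for sufficiently strongly convex programs under linear independence (theorem 9). For a linearly constrained class containing all solvable convex quadratic programs, no regularity assumption is needed and the rate holds for almost every starting point (theorem 10).

Subproblems are solved exactly throughout. Norms are Euclidean, and functions of one variable act on vectors componentwise.

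Fix $\mu>0$ and a convex $C^\infty$ function $p$ such that

$$p(r)=\max(r,0)\ \text{ for } |r|\ge\mu,\qquad 0<p'(r)<1\ \text{ for } |r|<\mu .$$

One obtains such a $p$ by convolving $\max(r,0)$ with an even bump function; it is a smoothing function in the sense of Chen and Mangasarian [1]. Put $q(r)=p(r)-r$. Both $p$ and $q$ are nonnegative, and $q(r)=0$ for $r\ge\mu$. By a *saturation* we mean an odd $C^\infty$ function $\theta$ with

$$\theta(r)=r\ \text{ for } |r|\le\mu,\qquad \mu\le\theta(r)\le 2\mu\ \text{ and }\ \theta(r)<r\ \text{ for } r>\mu .$$

The new device is to replace $\max(s,0)$ by $p(t+s)-p(t)$, where $t$ accumulates past values of $s$. This expression is exact at $s=0$ for every $t$. If $s$ stays away from zero, it eventually becomes exact because $t$ leaves the interval $(-\mu,\mu)$.

**1. Lemma** Let $\theta$ be a saturation, let $\alpha>0$, $u\in R$, $g\in R$, and put $s=u+\alpha g$. Then $u\ge0$, $g\le0$, $ug=0$ if and only if some $t\in R$ satisfies

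$$u=p(t+s)-p(t),\qquad t=\theta(t+s).$$

Every such $t$ has $t\ge\mu$ if $u>0$, and $t\le-\mu$ if $g<0$.

*Proof* ($\Leftarrow$) If $s=0$, then $u=0$ and so $g=0$. If $s>0$, then $\theta(t+s)<t+s$, which forces $t+s>\mu$ and hence $t=\theta(t+s)\ge\mu$. Therefore $u=s>0$ and $g=0$. If $s<0$, the same reasoning gives $t\le-\mu$, $u=0$ and $g<0$.

($\Rightarrow$) If $u=g=0$, take $t=0$. If $u>0$, then $s=u$, and $r\mapsto\theta(r+s)$ maps $[\mu,2\mu]$ into itself. Any of its fixed points there will do. If $g<0$, use $[-2\mu,-\mu]$. QED

Applying the lemma to each constraint gives the equivalence theorem.

**2. Theorem** Let $\theta$ be a saturation and let $\alpha>0$. Put $s=u+\alpha g(x)$ and $U=p(t+s)-p(t)$. Then $(x,u)$ satisfies (2) if and only if, for some $t\in R^m$,

$$\begin{aligned}L_1(x,u,t)&:=\nabla f(x)+\nabla g(x)U=0,\\ L_2(x,u,t)&:=U-u=0,\\ L_3(x,u,t)&:=\theta(t+s)-t=0.\end{aligned}\tag{3}$$

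If $\pi'=p$, then $L_1$ is the gradient in $x$ of the Lagrangian

$$f(x)+\frac1\alpha\sum_{j=1}^m\big[\pi(t_j+s_j)-p(t_j)s_j\big], \tag{4}$$

which is as smooth as $f$ and $g$. The derivatives of order two and higher of the bracket with respect to $s_j$ are bounded, uniformly in $t_j$.

We turn to the Jacobian of (3). Let $\bar z=(\bar x,\bar u)$ be a Kuhn-Tucker pair, and let $f$ and $g$ be twice continuously differentiable near $\bar x$. Put $H=\nabla_x\ell(\bar z)$ and $a_j=\nabla g_j(\bar x)$, and let $A$ have rows $a_j^T$. Divide the constraints into the sets

$$P=\{j:\bar u_j>0\},\qquad N=\{j:g_j(\bar x)<0\},\qquad D=\{j:\bar u_j=g_j(\bar x)=0\}.$$

Strict complementarity means that $D$ is empty. Call $t$ *adapted* to $\bar z$ if $t_j\ge\mu$ on $P$ and $t_j\le-\mu$ on $N$. For every adapted $t$ we have $L_1(\bar z,t)=0$ and $L_2(\bar z,t)=0$, whatever the components of $t$ in $D$ may be.

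To a slope $w\in[0,1]$ associate the number $\omega=\alpha w/(\alpha w+1-w)\in[0,1]$. For real $u,u^+,g$ we then have

$$u^+=w(u+\alpha g)\iff \omega g-(1-\omega)u^+=\frac{\omega}{\alpha}(u^+-u). \tag{5}$$

A *weight* is a vector $\omega\in[0,1]^m$ equal to 1 on $P$ and to 0 on $N$. For adapted $t$, the slopes $p'(t_j)$ give a weight, denoted by $\omega(t)$. Define

$$K(\omega)(\xi,v)=\Big(H\xi+A^Tv,\ \big(\omega_j\,a_j\cdot\xi-(1-\omega_j)v_j\big)_{j=1}^m\Big).$$

Since $L_1=\ell+\nabla g\,L_2$, the Jacobian of $(L_1,L_2)$ with respect to $(x,u)$ at $(\bar z,t)$ is row equivalent to $K(\omega(t))$. The subspace

$$Z=\{(0,v): A^Tv=0,\ v_j=0\text{ for } j\notin P\}$$

lies in the kernel of every $K(\omega)$ and is orthogonal to its range. Points of $\bar z+Z$ near $\bar z$ are Kuhn-Tucker pairs. Call $\omega$ *regular* if the kernel of $K(\omega)$ is exactly $Z$. The regular weights form a relatively open set.

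**3. Theorem** (a) Suppose that the $a_j$, $j\in P\cup D$, are linearly independent, and that $\xi\cdot H\xi>0$ whenever $\xi\ne0$ and $a_j\cdot\xi=0$ on $P$. Then $K(\omega)$ is nonsingular for every weight.

(b) A regular weight exists if and only if

$$a_j\cdot\xi=0\ \ (j\in P\cup D)\quad\text{and}\quad H\xi\in\operatorname{span}\{a_j:j\in P\}\qquad\text{imply}\qquad\xi=0. \tag{W}$$

In that case almost every weight is regular. So are all but finitely many of the weights that are constant on $D$.

*Proof* (a) Let $K(\omega)(\xi,v)=0$. Then $a_j\cdot\xi=0$ on $P$, $v_j=0$ on $N$, and $v_j\,a_j\cdot\xi\ge0$ for all $j$. Hence $\xi\cdot H\xi=-v\cdot A\xi\le0$, and so $\xi=0$. Linear independence now gives $v=0$.

(b) If (W) fails, there are $\xi\neq0$ and a vector $v$ supported on $P$ such that $(\xi,v)$ is in the kernel of every $K(\omega)$.

Suppose that (W) holds. Let $\omega_j<1$ on $D$, and put $c_j=\omega_j/(1-\omega_j)$. Let the columns of $Y$ be a basis of $\{\xi:a_j\cdot\xi=0,\ j\in P\}$. Vectors in the kernel have $v_j=0$ on $N$ and $v_j=c_j\,a_j\cdot\xi$ on $D$. Eliminating these components shows that $\omega$ is regular exactly when the matrix

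$$Y^T\Big(H+\sum_{j\in D}c_ja_ja_j^T\Big)Y$$

is nonsingular. Its determinant is a polynomial in $c$, so it suffices to show that it is nonzero when every $c_j=\sqrt{-1}$.

Let $y$ be a complex null vector for that choice, and put $\xi=Yy$. Since $H$ is real and symmetric, the imaginary part of the associated Hermitian form gives $\sum_{j\in D}|a_j^T\xi|^2=0$. Then $Y^TH\xi=0$ as well. Applying (W) to the real and imaginary parts of $\xi$ gives $\xi=0$. QED

When $D$ is empty, the hypotheses of (a) are those of [11]. The matrices $K(\omega)$ and the argument for (a) are familiar from nonsmooth Newton methods [14]; here they arise as ordinary Jacobians. Under (a) the usual estimate for a Newton step on $(L_1,L_2)$ holds uniformly over adapted $t$. Newton's method in $(x,u)$, with the update $t\leftarrow\theta(t+s)$ and an adapted initial $t$, is therefore locally superlinearly convergent.

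Condition (W) is the weak regularity condition of Daryina, Izmailov and Solodov [2] with its linear independence part omitted. It follows from second order sufficiency, since a vector $\xi$ as in (W) is a critical direction with $\xi\cdot H\xi=0$. It also follows from noncriticality, which requires $\xi=0$ in every solution of

$$H\xi+A^Tv=0,\qquad a_j\cdot\xi=0\ \text{ on }P,\qquad v_j=0\ \text{ on }N,$$
$$v_j\ge0,\quad a_j\cdot\xi\le0,\quad v_j\,a_j\cdot\xi=0\ \text{ on }D.$$

It is strictly weaker than both, as the problem of minimizing $x^4$ subject to $x\le0$ shows.

We now state the multiplier method. From here on $\theta$ is either a saturation or the identity.

**4. Algorithm** Choose $\alpha>0$, $z^0=(x^0,u^0)$ and $t^0\in R^m$. Given $(x^i,u^i,t^i)$:

(a) Let $x^{i+1}$ be a solution, nearest to $x^i$, of

$$L_1(x,u^i,t^i)+\frac1\alpha(x-x^i)=0 .$$

(b) Put $s^{i+1}=u^i+\alpha g(x^{i+1})$ and

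$$u^{i+1}=p(t^i+s^{i+1})-p(t^i),\qquad t^{i+1}=\theta(t^i+s^{i+1}).$$

Step (a) finds a stationary point of (4) plus $|x-x^i|^2/2\alpha$. The proximal term is Rockafellar's [15], and his method is the formal limit $\mu=0$, $t=0$. Our multipliers may be negative along the way.

Let $w_j^{i+1}\in[0,1]$ be the mean slope of $p$ between $t_j^i$ and $t_j^i+s_j^{i+1}$, taken to be $p'(t_j^i)$ if these points coincide. Put $\zeta^i=s^i-u^i$. For $i\ge1$,

$$\begin{gathered}\ell(z^i)=-\frac{x^i-x^{i-1}}\alpha,\qquad \alpha g(x^i)=u^i-u^{i-1}+\zeta^i,\\ u_j^i=w_j^is_j^i,\qquad \zeta_j^i=(1-w_j^i)s_j^i .\end{gathered}\tag{6}$$

In particular $u_j^i\zeta_j^i\ge0$.

**5. Lemma** If $z^i\to z^*$, then $z^*$ is a Kuhn-Tucker pair. For large $i$, $t^i$ is adapted to $z^*$, $w_j^i=1$ where $u_j^*>0$, and $w_j^i=0$ where $g_j(x^*)<0$.

*Proof* By (6), $\ell(z^*)=0$. Let $s^*=u^*+\alpha g(x^*)$, the limit of $s^i$.

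Suppose that $s_j^*>0$. Since $t_j^{i+1}\ge\min(\mu,t_j^i+s_j^{i+1})$, we eventually have $t_j^i\ge\mu$ and $w_j^i=1$. Thus $u_j^*=s_j^*>0$ and $g_j(x^*)=0$.

If $s_j^*<0$, then in the same way $t_j^i\le-\mu$ and $w_j^i=0$ eventually, so $u_j^*=0$ and $g_j(x^*)<0$. If $s_j^*=0$, then $|u_j^i|\le|s_j^i|$ gives $u_j^*=g_j(x^*)=0$. QED

Our principal local result follows.

**6. Theorem** Let $f$ and $g$ be twice continuously differentiable near $\bar x$, let $\bar z$ be a Kuhn-Tucker pair, and let $\Omega$ be a compact set of regular weights. There is a $\kappa>0$, independent of $\mu$, $p$ and $\theta$, such that for each $\alpha\ge6\kappa$ some $\delta>0$ has the following property.

If $|z^0-\bar z|\le\delta$, $t^0$ is adapted, and $\omega(t^0)\in\Omega$, then algorithm 4 is well defined. It converges to a Kuhn-Tucker pair $z^*=(\bar x,u^*)$, and

$$|z^{i+1}-z^*|\le\frac{9\kappa}{\alpha}\,|z^i-z^*|\qquad\text{for all } i .$$

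Under the hypotheses of theorem 3(a), $\Omega$ may be the set of all weights, so that $t^0$ is unrestricted on $D$.

*Proof* Choose a compact set $\Omega_1$ of regular weights that is a relative neighborhood of $\Omega$. Choose $\kappa$ so that $|d|\le\kappa|K(\omega)d|$ for all $d\perp Z$ and $\omega\in\Omega_1$. Fix $\alpha\ge6\kappa$, and let $T$ be the set of adapted $t$ with $\omega(t)\in\Omega_1$.

(i) *The linearized step.* Let $t\in T$ and $W=\operatorname{diag}p'(t)$. Linearizing one step at $\bar z$ gives the following equations for $d^+=(\xi^+,v^+)$ in terms of $d=(\xi,v)$:

$$H\xi^++A^Tv^+=-\frac{\xi^+-\xi}{\alpha},\qquad v^+=W(v+\alpha A\xi^+).$$

By (5), with $\omega=\omega(t)$, these are equivalent to

$$K(\omega)d^+=\frac1\alpha R(\omega)(d^+-d),\qquad R(\omega)=\begin{bmatrix}-I&0\\0&\operatorname{diag}\omega\end{bmatrix}. \tag{7}$$

The matrix $R(\omega)$ is symmetric, has norm at most 1, and is the identity on $Z$. The range of $K(\omega)$ is orthogonal to $Z$, so (7) gives $d^+-d\perp Z$. If $d\perp Z$, it follows that $d^+\perp Z$ and $|d^+|\le(\kappa/\alpha)(|d^+|+|d|)$. Hence

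$$|d^+|\le\frac{2\kappa}{\alpha}|d|\qquad(d\perp Z). \tag{8}$$

Taking $d=0$ shows that $H+\alpha A^TWA+I/\alpha$ is nonsingular. This is the Jacobian in $x$ of the equation in step (a).

(ii) *The nonlinear step.* For $(x,u)$ near $\bar z$ and adapted $t$, we have $U_j=s_j$ on $P$ and $U_j=0$ on $N$. On $D$ we have $|s_j|<\mu$, so $U_j$ is unchanged if $t_j$ is truncated to $[-2\mu,2\mu]$. Thus $t\in T$ enters the equation of step (a) only through a parameter in a compact set, and the implicit function theorem applies uniformly.

For $z^i=z$ near $\bar z$, that equation therefore has exactly one solution in a fixed ball about $\bar x$. It tends to $\bar x$ as $z\to\bar z$, so it is the solution nearest to $x^i$. The resulting map $z^{i+1}=G(z,t)$ is differentiable in $z$. Its derivative is continuous at $\bar z$ uniformly in $t\in T$, and at $\bar z$ it is the map $d\mapsto d^+$ of (i).

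Every $z'\in\bar z+Z$ near $\bar z$ satisfies $G(z',t)=z'$. Take for $z'$ the orthogonal projection of $z$ on $\bar z+Z$. By (8) and the mean value theorem, there is a ball about $\bar z$, independent of $t\in T$, in which

$$|G(z,t)-z'|\le\frac{3\kappa}{\alpha}|z-z'| .$$

(iii) *The iteration.* Let $r_i$ be the distance from $z^i$ to $\bar z+Z$. As long as $z^i$ is in this ball and $t^i\in T$,

$$r_{i+1}\le\frac{3\kappa}\alpha r_i\le\frac{r_i}2,\qquad |z^{i+1}-z^i|\le\frac32r_i .$$

The vector $t^{i+1}$ is again adapted, because $s^{i+1}$ is positive on $P$ and negative on $N$. On $D$ we have $s_j^{i+1}=O(r_i)$. Since $p'\circ\theta=p'$ and $p''$ is bounded, $\omega(t^{i+1})-\omega(t^i)=O(r_i)$. The constants here depend on $\alpha$ and $p$ but not on $i$.

The total displacements of $z^i$ and $\omega(t^i)$ are thus $O(\delta)$. For small $\delta$, induction keeps $z^i$ in the ball and $t^i$ in $T$ for all $i$. The sequence converges to a point $z^*\in\bar z+Z$, which is a Kuhn-Tucker pair by lemma 5. Finally,

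$$|z^{i+1}-z^*|\le\frac32\sum_{k>i}r_k\le3r_{i+1}\le\frac{9\kappa}\alpha r_i\le\frac{9\kappa}\alpha|z^i-z^*| .\qquad\text{QED}$$

The sets $P$, $N$ and $D$ need not be known in order to choose $t^0$.

**7. Corollary** Let $f$, $g$ and $\bar z$ be as in theorem 6, and assume (W). For all but finitely many $\omega^*\in(0,1)$ there are constants $C$ and $\bar\alpha$ with the following property. Let $\alpha\ge\bar\alpha$ and $\mu=1/\alpha$, and put

$$t_j^0=t^*+u_j^0+\alpha g_j(x^0),\qquad\text{where}\qquad p'(t^*)=\frac{\omega^*}{\omega^*+\alpha(1-\omega^*)} .$$

Then, from every $z^0$ in a neighborhood of $\bar z$ that depends on $\alpha$, algorithm 4 converges to a Kuhn-Tucker pair with Q-linear ratio at most $C/\alpha$.

*Proof* By theorem 3(b), the weight equal to $\omega^*$ on $D$ is regular, apart from finitely many values of $\omega^*$. Let $\Omega$ be a compact relative neighborhood of it consisting of regular weights. We have $|t^*|<\mu$, and for large $\alpha$ we have $|\bar u_j+\alpha g_j(\bar x)|>2\mu$ for $j\notin D$. So for $z^0$ near $\bar z$ the vector $t^0$ is adapted and $\omega(t^0)\in\Omega$. Apply theorem 6. QED

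For convex problems the restrictions on the starting point and on $\alpha$ can be lifted. The tool is the following inequality. It adds two terms in $t$ to the squared distance used in [15], in the manner of the entropy terms of [16].

**8. Lemma** Let $\bar z$ be a Kuhn-Tucker pair, and define

$$V(t)=\bar u\cdot q(t)-\alpha g(\bar x)\cdot p(t),\qquad E_i=\tfrac12|z^i-\bar z|^2+V(t^i),$$

$$M_i=(x^i-\bar x)\cdot\ell(z^i)-(u^i-\bar u)\cdot\big(g(x^i)-g(\bar x)\big).$$

Then $V\ge0$, $V$ vanishes at adapted $t$, and for $i\ge1$

$$E_i+\tfrac12|z^i-z^{i-1}|^2+u^i\cdot\zeta^i+\alpha M_i\le E_{i-1}. \tag{9}$$

*Proof* The first two assertions are clear. By (6) and $\bar u\cdot g(\bar x)=0$,

$$\alpha M_i=-(z^i-\bar z)\cdot(z^i-z^{i-1})-u^i\cdot\zeta^i+\bar u\cdot\zeta^i+\alpha g(\bar x)\cdot u^i .$$

Put $\hat t=t^{i-1}+s^i$. Then $u^i=p(\hat t)-p(t^{i-1})$ and $\zeta^i=q(t^{i-1})-q(\hat t)$. The last two terms above therefore sum to $V(t^{i-1})-V(\hat t)$. Applying $\theta$ increases neither $p$ nor $q$, so $V(t^i)\le V(\hat t)$. Now use

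$$2(z^i-\bar z)\cdot(z^i-z^{i-1})=|z^i-\bar z|^2-|z^{i-1}-\bar z|^2+|z^i-z^{i-1}|^2 .\qquad\text{QED}$$

**9. Theorem** Let $f$ and $g$ be twice continuously differentiable, let each $g_j$ be convex, and let $f-2\mu\sum_jg_j$ be strongly convex. Let $\bar z$ be a Kuhn-Tucker pair at which the active gradients are linearly independent, and let $\theta$ be a saturation.

Then for every $\alpha>0$, every $z^0$, and every $t^0$ with components at most $2\mu$, algorithm 4 is well defined and converges to $\bar z$. With $\kappa=\max_\omega\|K(\omega)^{-1}\|$, we have for large $i$

$$|z^{i+1}-\bar z|\le\frac{2\kappa}{\sqrt{4\kappa^2+\alpha^2}}\,|z^i-\bar z| .$$

*Proof* We have $p(t_j^i)\le2\mu$ for all $i$. So each penalty term in (4), with $2\mu g_j$ added, is a convex nondecreasing function of $g_j$. Hence step (a) minimizes a strongly convex function. Also $u_j^i\ge-2\mu$ for $i\ge1$.

Let $\gamma$ be the modulus of strong convexity in the hypothesis. Both $f+u^i\cdot g$ and $f+\bar u\cdot g$ have this modulus. Adding their gradient inequalities, taken at $x^i$ and $\bar x$ respectively, gives $M_i\ge\gamma|x^i-\bar x|^2$.

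By (9), $z^i$ is bounded, $x^i\to\bar x$, $z^i-z^{i-1}\to0$, and $u_j^i\zeta_j^i\to0$. By (6), $\zeta^i\to\alpha g(\bar x)$, so $u_j^i\to0$ on $N$. Since $\ell(z^i)\to0$, linear independence gives $u^i\to\bar u$.

Theorem 3(a) applies, so $\kappa$ is finite. By lemma 5, for large $i$ we have $V(t^i)=0$, and the slopes $w^i$ give a weight $\omega^i$. Equations (5) and (6) yield

$$K(\omega^i)(z^i-\bar z)=\frac1\alpha R(\omega^i)(z^i-z^{i-1})+o(|z^i-\bar z|).$$

Thus $|z^i-\bar z|\le(2\kappa/\alpha)|z^i-z^{i-1}|$ for large $i$. Inequality (9) gives $|z^i-\bar z|^2+|z^i-z^{i-1}|^2\le|z^{i-1}-\bar z|^2$. The two estimates together prove the assertion. QED

The convexity hypothesis holds for small $\mu$ if $f$ is strongly convex and the convex functions $g_j$ have bounded Hessians. We make no global claim for arbitrary convex programs.

For linear constraints, however, neither linear independence nor uniqueness of the solution is needed. We use a class of objectives studied by Luo and Tseng [9]. It contains all linear functions and all convex quadratics.

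**10. Theorem** Let $g(x)=Ax-b$ and $f(x)=h(Bx)+c\cdot x$, where $A$ and $B$ are arbitrary matrices and $h$ is strongly convex with locally Lipschitz gradient. Suppose that (1) has a solution. Let $\theta$ be the identity, and let $\alpha>0$ and $t^0$ be arbitrary.

(a) From every $z^0$, algorithm 4 is well defined and $z^i$ converges to a Kuhn-Tucker pair $z^*$.

(b) There are finitely many hyperplanes in $R^{n+m}$ such that, if $z^0$ lies on none of them, then $|z^{i+1}-z^*|\le\rho|z^i-z^*|$ for some $\rho<1$ and all large $i$. The number $\rho$ may depend on the starting point.

*Proof* (a) Step (a) of the algorithm minimizes a strongly convex function. Since the constraints are linear, a Kuhn-Tucker pair $\bar z$ exists. If $\gamma$ is the modulus of $h$, then

$$M_i=(\nabla f(x^i)-\nabla f(\bar x))\cdot(x^i-\bar x)\ge\gamma|B(x^i-\bar x)|^2 .$$

By (9), $z^i$ is bounded, and

$$z^i-z^{i-1}\to0,\qquad u_j^i\zeta_j^i\to0,\qquad Bx^i\to B\bar x .$$

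Introduce the vectors

$$\hat u^i=u^i-q(t^i),\qquad \hat x^i=x^i+\alpha A^Tp(t^i).$$

Because $\theta$ is the identity, $u^i=p(t^i)-p(t^{i-1})$ and $\zeta^i=q(t^{i-1})-q(t^i)$. So (6) becomes

$$\hat u^i=\hat u^{i-1}+\alpha g(x^i),\qquad \hat x^i=\hat x^{i-1}-\alpha\nabla f(x^i). \tag{10}$$

For index sets $I$ and $J$, define the affine sets

$$\mathcal U_I=\{u:\nabla f(\bar x)+A^Tu=0,\ u_j=0\text{ for }j\notin I\},$$
$$\mathcal X_J=\{x:Bx=B\bar x,\ g_j(x)=0\text{ for }j\notin J\}.$$

*Claim.* Suppose that $z^i\to z^*$ and $w^i\to w$ along a subsequence. Put $I=\{j:w_j=1\}$ and $J=\{j:w_j=0\}$. Then $u^*$ is the orthogonal projection of $\hat u^0$ on $\mathcal U_I$, and $x^*$ is that of $\hat x^0$ on $\mathcal X_J$.

To prove this, note that $\zeta^i\to\alpha g(x^*)$ along the subsequence. Passing to the limit in $(1-w_j^i)u_j^i=w_j^i\zeta_j^i$ and in $u_j^i\zeta_j^i\to0$ gives

$$(1-w_j)u_j^*=\alpha w_jg_j(x^*),\qquad u_j^*g_j(x^*)=0 .$$

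Both sides of the first equation must therefore vanish. Also $Bx^*=B\bar x$, so $\nabla f(x^*)=\nabla f(\bar x)$, and $\ell(z^*)=0$ by (6). Hence $u^*\in\mathcal U_I$ and $x^*\in\mathcal X_J$.

Let $S>0$ bound all the $|s_j^i|$. If $t_j^i\le\mu-\varepsilon$ with $\varepsilon>0$, convexity bounds $w_j^i$ by the mean slope of $p$ on $[\mu-\varepsilon,\mu-\varepsilon+S]$, which is less than 1. It follows that $q(t_j^i)\to0$ along the subsequence for $j\in I$. In the same way, $p(t_j^i)\to0$ for $j\in J$.

Let $v$ be parallel to $\mathcal U_I$, so that $A^Tv=0$ and $v$ is supported on $I$. Then $v\cdot g(x)=v\cdot g(x^*)=0$ for every $x$. Let $\xi$ be parallel to $\mathcal X_J$, so that $B\xi=0$ and $A\xi$ is supported on $J$. Then $\xi\cdot\nabla f(x)=\xi\cdot c=\xi\cdot\nabla f(x^*)=-u^*\cdot A\xi=0$ for every $x$. By (10), for all $i$,

$$v\cdot u^i-v\cdot q(t^i)=v\cdot\hat u^0,\qquad \xi\cdot x^i+\alpha A\xi\cdot p(t^i)=\xi\cdot\hat x^0 . \tag{11}$$

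In the limit along the subsequence, $v\cdot u^*=v\cdot\hat u^0$ and $\xi\cdot x^*=\xi\cdot\hat x^0$. This proves the claim.

There are finitely many pairs $(I,J)$, so $z^i$ has finitely many cluster points. The cluster set of a bounded sequence whose steps tend to zero is connected. Hence $z^i$ converges, and lemma 5 identifies the limit as a Kuhn-Tucker pair.

(b) Call $z^0$ *exceptional* if one of the following holds.

- For some $I$ and $j$, the coordinate $u_j$ is not constant on $\mathcal U_I$ and vanishes at the projection of $\hat u^0$ on $\mathcal U_I$.
- For some $J$ and $j$, the function $g_j$ is not constant on $\mathcal X_J$ and vanishes at the projection of $\hat x^0$ on $\mathcal X_J$.

Each condition is a nontrivial affine equation in $(\hat x^0,\hat u^0)$, which is a fixed translate of $z^0$. The exceptional points thus form a finite union of hyperplanes.

Let $z^0$ be nonexceptional. Define $P$, $N$, $D$ and $V$ at the limit $z^*$, and put $r_i=|z^i-z^*|$. By lemma 5, $V(t^i)=0$ for large $i$, so $r_i$ is eventually nonincreasing by (9).

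Suppose that no $\rho<1$ exists. Then $r_i>0$ for large $i$, and $r_i/r_{i-1}\to1$ along a subsequence. On that subsequence (9) gives

$$|z^i-z^{i-1}|=o(r_i),\qquad |B(x^i-x^*)|=o(r_i),\qquad u_j^i\zeta_j^i=o(r_i^2). \tag{12}$$

Pass to a further subsequence on which $w^i\to w$ and $(z^i-z^*)/r_i\to(\xi,v)$, a unit vector. Define $I$ and $J$ as in the claim, and let $a_j^T$ be the rows of $A$.

By (12), $B\xi=0$. Since $\nabla h$ is locally Lipschitz, $\nabla f(x^i)-\nabla f(x^*)=o(r_i)$, and so (6) gives $A^Tv=0$. We next show that

$$(1-w_j)v_j=0\quad\text{and}\quad w_j\,a_j\cdot\xi=0\qquad\text{for every } j. \tag{13}$$

- For $j\in N$, eventually $w_j^i=0$ and $u_j^i=0$. So $w_j=v_j=0$.
- For $j\in P$, eventually $w_j^i=1$ and $\zeta_j^i=0$. Then $g_j(x^i)=o(r_i)$ by (6) and (12), so $a_j\cdot\xi=0$.
- For $j\in D$, we have $u_j^i/r_i\to v_j$ and $\zeta_j^i/r_i\to\alpha\,a_j\cdot\xi$. Thus $(1-w_j)v_j=\alpha w_j\,a_j\cdot\xi$, while (12) gives $v_j\,a_j\cdot\xi=0$. Both sides of the first equation therefore vanish.

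By (13), $v$ is parallel to $\mathcal U_I$ and $\xi$ is parallel to $\mathcal X_J$.

If $v_j\ne0$ for some $j\in D$, then $u_j$ is not constant on $\mathcal U_I$. Since $u_j^*=0$, the claim would make $z^0$ exceptional. The same is true if $a_j\cdot\xi\ne0$ for some $j\in D$, since $g_j(x^*)=0$. Consequently $v$ is supported on $P$, and $A\xi$ is supported on $N$.

For large $i$ the vector $t^i$ is adapted, so the terms in $p$ and $q$ drop out of (11). Hence $\xi\cdot x^i$ and $v\cdot u^i$ are eventually constant, which means that $(\xi,v)\cdot(z^i-z^*)=0$. Dividing by $r_i$ and passing to the limit gives $|(\xi,v)|^2=0$, a contradiction. QED

In theorem 10 the vector $t^i$ may be unbounded, but the bounds on the derivatives of the penalty in (4) are unaffected. No rate is asserted for exceptional starting points.

The construction also applies to the complementarity problem of finding $u\in R^m$ with

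$$u\ge0,\qquad F(u)\le0,\qquad u\cdot F(u)=0,$$

where $F$ is differentiable. By lemma 1, if $\theta$ is a saturation and $s=u+\alpha F(u)$, this problem is equivalent to the differentiable system

$$u-p(t+s)+p(t)=0,\qquad \theta(t+s)-t=0 .$$

The Jacobian of the first block with respect to $u$ is $(I-W)-\alpha WF'(u)$, where $W=\operatorname{diag}p'(t+s)$. Its determinant is a combination, with nonnegative coefficients not all zero, of 1 and the principal minors of $-F'(u)$. When these minors are positive the Jacobian is nonsingular, and the strict complementarity required of the corresponding system in [11] is not needed.
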